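\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}

\begin{document}

\title[Weak integrated $\Gamma_2$ for every rate]
{A weak integrated $\Gamma_2$ criterion equivalent to the weak Poincar\'e inequality for every rate.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cattiaux and Guillin introduced weak forms of the integrated $\Gamma_2$ criterion and compared them with weak Poincar\'e inequalities. Their comparison changes the rate function, and one direction needs an integrability condition. We introduce a weak integrated $\Gamma_2$ criterion whose defect is $\|(g-m_g)Ag\|_\infty$, where $A$ is the generator and $m_g$ the median of $g$. For every probability measure with a locally bounded potential on a connected open subset of $\R^n$, it is equivalent to the weak Poincar\'e inequality with the same rate function, up to the change $s\mapsto s/16$. No integrability or growth condition is put on the rate. We also determine what the original criterion, with the oscillation as defect, can give: a rate $\beta\geq1$ forces a weak Poincar\'e rate depending only on $\beta$ if and only if $\int_0^1\beta<+\infty$. Finally, assuming a Poincar\'e inequality, we extend the equivalence between super $\Gamma_2$ conditions and super Poincar\'e inequalities to the $\mathbb L^1$ norm.
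\end{abstract}

\maketitle

\section{Introduction, framework and statement of the results.}

A probability measure $\mu$ satisfies the Poincar\'e inequality with constant $C$ if and only if
\begin{equation}\label{eqled}
\mu(\Gamma(g))\leq C\,\mu(\Gamma_2(g))
\end{equation}
for all nice $g$. This integrated form of the Bakry--\'Emery condition \cite{BE} is due to M.~Ledoux (\cite{Led}, Proposition 1.3; see also \cite{BGL}, Proposition 4.8.3). The constant is the same in both inequalities.

When there is no spectral gap, convergence to equilibrium is governed by the weak Poincar\'e inequalities of M.~R\"ockner and F.~Y.~Wang \cite{RW}. P.~Cattiaux and A.~Guillin \cite{CG} asked for a weak form of \eqref{eqled} equivalent to them. Their answer covers rates which are not too slow. The aim of this paper is to give an answer for all rates, and to show that a different criterion is needed for this.

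\subsection{Framework.}

Let $D\subseteq\R^n$ be open and connected, and let $\mu(dx)=e^{-V(x)}dx$ be a probability measure on $D$ with $V$ locally bounded. \emph{This is assumed throughout.} Consider the Dirichlet form
$$\cE(f,g)=\mu(\langle\nabla f,\nabla g\rangle),\qquad
\cD(\cE)=\{f\in H^1_{loc}(D)\,;\ f,|\nabla f|\in\mathbb L^2(\mu)\},$$
and write $\cE(f)=\cE(f,f)$. Its self-adjoint generator is $A$, so that $\cE(f,g)=-\mu(fAg)$ for $g\in\cD(A)$, and $P_t=e^{tA}$ is the associated Markov semi-group.

If $V$ is $C^2$ and $g\in C_0^\infty(D)$, then $Ag=\Delta g-\nabla V\cdot\nabla g$ and
$$\mu((Ag)^2)=\mu(\Gamma_2(g))=\mu\big(\|\mathrm{Hess}\,g\|_{HS}^2+\langle\nabla g,\mathrm{Hess}\,V\,\nabla g\rangle\big).$$
As in \cite{CG}, the criteria are written with $\mu((Ag)^2)$. In the setting of \cite{CG} the generator is essentially self-adjoint on $C_0^\infty(D)$, so it coincides with our $A$.

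Denote by $T_cg=(g\wedge c)\vee(-c)$ the truncation of $g$. Then $\nabla T_cg=\mathbf 1_{|g|<c}\nabla g$. Two more standard facts will be used.
\begin{enumerate}
\item[(F1)] If $\cE(f)=0$ then $f$ is constant. Hence each $g\in\cD(\cE)$ has a unique median $m_g$. Indeed, if $m<m'$ were two medians, $(g\vee m)\wedge m'$ would be a non constant function with zero energy.
\item[(F2)] A uniformly bounded sequence $(f_k)$ with bounded energies has a subsequence converging in $\mathbb L^2(\mu)$ to some $f\in\cD(\cE)$, and $\cE(f)\leq\liminf\cE(f_k)$ along this subsequence. This follows from Rellich's theorem on balls, a diagonal extraction, dominated convergence and the closedness of $\cE$.
\end{enumerate}
All suprema of functions are essential suprema, and $\Osc(f)=\sup f-\inf f$.

\subsection{The main results.}

A \emph{rate} is a non-increasing function $\beta:(0,+\infty)\to(0,+\infty)$. The weak Poincar\'e inequality with rate $\beta$ asks that, for all $s>0$ and all bounded $f\in\cD(\cE)$,
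$$\textbf{(WPI)}\qquad \Var_\mu(f)\leq\beta(s)\,\mu(|\nabla f|^2)+s\,\Osc^2(f).$$
The criterion of \cite{CG} asks that, for all $s>0$ and all bounded $g\in\cD(A)$,
$$\textbf{(WI$\Gamma_2$Osc)}\qquad \mu(|\nabla g|^2)\leq\beta(s)\,\mu((Ag)^2)+s\,\Osc^2(g).$$
Since $\cE(g)\leq\frac12\Osc(g)\,\mu((Ag)^2)^{1/2}$, it always holds with $\beta(s)=1/(16s)$.

Let us recall the comparison obtained in \cite{CG}. By Proposition 2.5 there, (WPI) with rate $\beta_{WP}$ implies (WI$\Gamma_2$Osc) with rate $\min(\frac12+\beta_{WP}(2s),\frac1{16s})$. By Proposition 2.2 there, (WI$\Gamma_2$Osc) implies an explicit (WPI), provided an auxiliary function built from $\beta$ is integrable at infinity. The authors point out that these two statements cannot be combined when $\beta_{WP}(s)\geq c/s$. They treat power rates by a separate argument (Example 2.6), which leaves out rates such as $\exp(s^{-1/q})$. Later work on integrated criteria \cite{Hug} and on weak inequalities \cite{ALPW,CCG} goes in other directions, and we know of no improvement of this comparison.

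The defect in (WPI) is essentially the uniform norm of the function which is integrated on the left hand side. Since $\cE(g)=-\mu((g-m_g)Ag)$, the same recipe suggests the following criterion: for all $s>0$ and all bounded $g\in\cD(A)$ with $Ag$ bounded,
$$\textbf{(WI$\Gamma_2$prod)}\qquad \mu(|\nabla g|^2)\leq\beta(s)\,\mu((Ag)^2)+s\,\|(g-m_g)\,Ag\|_\infty .$$

It is convenient to work with inverse rates, as is done for instance in \cite{ALPW}. For $t>0$ put
$$Q_t(f)=\Var_\mu(f)-t\,\cE(f),\qquad Q_t^*(g)=\cE(g)-t\,\mu((Ag)^2),$$
and define three non-negative and non-increasing \emph{profiles},
\begin{align*}
w(t)&=\sup\{Q_t(f)\,;\ \Osc(f)\leq1\},\\
\gamma(t)&=\sup\{Q^*_t(g)\,;\ \Osc(g)\leq1\},\\
\kappa(t)&=\sup\{Q^*_t(g)\,;\ \|(g-m_g)Ag\|_\infty\leq1\}.
\end{align*}
Each supremum runs over the test functions of the corresponding inequality. Thus (WPI) holds with rate $\beta$ if and only if $w(\beta(s))\leq s$ for all $s$, and likewise for the two criteria. The trivial bounds are $w\leq1/4$ and $\kappa\leq1$. We write $w_\mu$ when the measure has to be specified.

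\begin{theorem}\label{thmmain}
For all $t>0$,
$$\frac1{16}\,\kappa(t)\leq w(t)\leq16\,\kappa(t).$$
Consequently, for any rate $\beta$, if one of (WPI) and (WI$\Gamma_2$prod) holds with rate $\beta$, the other one holds with rate $s\mapsto\beta(s/16)$.
\end{theorem}

No constant appears in front of $\beta$. In particular $w(t)=0$ if and only if $\kappa(t)=0$, which is Ledoux's equivalence with its exact constant. We do not claim that $16$ is optimal.

Our second result sharpens the comparison for the original criterion.

\begin{theorem}\label{thmosc}
For all $t>0$,
\begin{equation}\label{eqosc}
t\,\gamma(t)\leq w(t)\leq 6\,t\,\gamma(t)+24\int_t^{+\infty}\gamma(r)\,dr .
\end{equation}
Moreover, if (WI$\Gamma_2$Osc) holds with rate $\beta$, then
\begin{equation}\label{eqosc2}
w(2t)\leq4\int_0^1(\beta(s)-t)_+\,ds\qquad\text{for all }t\geq\beta(1).
\end{equation}
\end{theorem}

The bound \eqref{eqosc2} goes to $0$ exactly when $\beta$ is integrable at the origin. That this condition is sufficient for some quantitative (WPI) can already be extracted from Remark 2.3 of \cite{CG}. The next result shows that it is necessary, and that the integral cannot be improved.

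\begin{theorem}\label{thmsharp}
Let $\beta\geq1$ be a rate and $I=\int_0^1\beta(s)\,ds$. Let $\mathcal M(\beta)$ be the set of probability measures on $\R$ with a positive $C^\infty$ density which satisfy (WI$\Gamma_2$Osc) with rate $\beta$.
\begin{enumerate}
\item If $I<+\infty$, there exists $\nu\in\mathcal M(\beta)$ such that
$$w_\nu(t)\geq\frac cI\int_0^1(\beta(s)-Ct)_+\,ds\qquad\text{for all }t>0,$$
where $c,C>0$ are universal.
\item If $I=+\infty$, then $\sup_{\nu\in\mathcal M(\beta)}w_\nu(t)=1/4$ for all $t>0$.
\end{enumerate}
\end{theorem}

\begin{example}
Let $q>0$ and assume (WPI) with rate $\exp(s^{-1/q})$, that is, $w(t)\leq(\ln t)^{-q}$ for $t>1$. Going to (WI$\Gamma_2$prod) and back returns this bound up to a universal factor.

On the other hand, \eqref{eqosc} gives (WI$\Gamma_2$Osc) with a rate of order $s^{-1}\ln^{-q}(1/s)$ for small $s$. If $q>1$, \eqref{eqosc2} only returns $w(t)=O((\ln t)^{1-q})$. If $q\leq1$ it returns nothing. By Theorem \ref{thmsharp}, in both cases no better conclusion follows from (WI$\Gamma_2$Osc) with this rate. \hfill$\diamondsuit$
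\end{example}

\begin{remark}
A second criterion, with defect $\||\nabla g|^2\|_\infty$, is used in \cite{CG} for log-concave measures. It cannot replace (WI$\Gamma_2$prod) in Theorem \ref{thmmain} either. Indeed, if $\mu$ has variance at most $1$ on $\R$, then $\cE(g)\leq\|g'\|_\infty\,\mu((Ag)^2)^{1/2}$, so this criterion holds with rate $1/(4s)$. But for $\mu=\frac12\mathcal N(-\frac12,\varepsilon)+\frac12\mathcal N(\frac12,\varepsilon)$, testing with $f(x)=2T_{1/4}(x)$ shows that $w(t)\to1/4$ as $\varepsilon\to0$, for each $t$. \hfill$\diamondsuit$
\end{remark}

Theorem \ref{thmmain} is proved in section \ref{secprod}. The new defect is not a squared seminorm, and we replace the usual semi-group argument by a non linear variational problem. Theorems \ref{thmosc} and \ref{thmsharp} are proved in section \ref{secosc}. Section \ref{secsuper} deals with the super $\Gamma_2$ condition.

\section{Weak integrated $\Gamma_2$ with a product defect.}\label{secprod}

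\subsection{From (WPI) to (WI$\Gamma_2$prod).}

Truncation around a median is a standard tool for weak Poincar\'e inequalities, see \cite{BCR}. Here it gives slightly more than $\kappa\leq16w$, since a one-sided bound on the product is enough.

\begin{proposition}\label{propdirect}
Let $g\in\cD(A)$ satisfy $-(g-m_g)Ag\leq K$ almost everywhere. Then $Q_t^*(g)\leq16\,K\,w(t)$ for all $t>0$.
\end{proposition}

\begin{proof}
We may assume $m_g=0$. Put $h=-Ag$. Since $\cE(g)=\mu(gh)\leq K$, we may also assume $K>0$. Let
$$c=2\sqrt{tK},\qquad f=T_cg,\qquad a=\mu(f).$$
Since $0$ is the median of $g$, we have $|a|\leq c/2$. Using $\mu(h)=0$ and $\cE(f)=\cE(f,g)=\mu(fh)$, we get
$$Q_t^*(g)+\cE(f)=\mu(\Psi),\qquad\text{where }\Psi=(g+f-2a)h-th^2 .$$
We claim that $\Psi\leq(f-a)^2/t$. On $\{|g|\leq c\}$ this is clear, as $\Psi=2(f-a)h-th^2$. On $\{g>c\}$,
$$\Psi\leq K+(c-2a)h-th^2\leq\frac1t\Big(\frac{c^2}4+\Big(\frac c2-a\Big)^2\Big)\leq\frac{(c-a)^2}t,$$
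because $c/2-a\geq0$. The set $\{g<-c\}$ is symmetric. Hence
$$Q_t^*(g)\leq\frac1t\,Q_t(f)\leq\frac{4c^2}t\,w(t)=16\,K\,w(t).\qedhere$$
\end{proof}

\subsection{From (WI$\Gamma_2$prod) to (WPI).}

We first obtain the converse with a dilation of $t$.

\begin{proposition}\label{propconv}
For all $\tau>4t>0$,
$$w(\tau)\leq\frac{2(1+\ln2)}{1-4t/\tau}\;\kappa(t).$$
\end{proposition}

The following observation motivates the proof but is not used in it. If a positive $g$ solves $-gAg=f^2$ with Dirichlet conditions, then formally $\cE(g)=\mu(f^2)$, and Picone's classical inequality gives $\mu((Ag)^2)\leq\cE(f)$. This equation comes from a logarithmic potential. In our conservative setting $\mu(Ag)=0$, so sources and sinks have to be balanced. We do this by letting the upper and lower halves of $g$ interact through such a potential.

For a Borel set $S$ with $\mu(S)=1/2$, let $X_S$ and $Y_S$ be independent with laws $2\,\mathbf 1_S\,\mu$ and $2\,\mathbf 1_{S^c}\,\mu$. For $G:\R\to\R$ bounded, Lipschitz and non-decreasing, define
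$$M_G(g,S)=\E\,G\big(g(X_S)-g(Y_S)\big),\qquad M_G(g)=\sup_{\mu(S)=1/2}M_G(g,S).$$
We call $S$ an \emph{upper half} of $g\in\cD(\cE)$ if $\mu(S)=1/2$, $g\geq m_g$ on $S$ and $g\leq m_g$ on $S^c$. Upper halves exist because $\mu$ has no atoms.

\begin{lemma}\label{lemhalf}
If $S$ is an upper half of $g$, then $M_G(g)=M_G(g,S)$. In particular $M_{G_1+G_2}=M_{G_1}+M_{G_2}$ on $\cD(\cE)$. Moreover $M_G$ is Lipschitz for the $\mathbb L^1(\mu)$ norm.
\end{lemma}

\begin{proof}
If $\mu(S')=1/2$, then for all $u\in\R$,
$$\mu(S'\cap\{g>u\})\leq\min\big(\tfrac12,\mu(g>u)\big)=\mu(S\cap\{g>u\}).$$
So $g(X_S)$ is stochastically larger than $g(X_{S'})$. Taking complements, $g(Y_S)$ is stochastically smaller than $g(Y_{S'})$. The first claim follows by independence and monotonicity. The second one follows since $S$ does not depend on $G$. Finally $|M_G(g,S')-M_G(\tilde g,S')|\leq2\|G'\|_\infty\,\mu(|g-\tilde g|)$ for every $S'$.
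\end{proof}

\begin{proof}[Proof of Proposition \ref{propconv}]
Fix $R\geq1$. Define $\varphi(x)=0$ for $x\leq0$,
$$\varphi(x)=\min(x,1/x)\,\min\big(1,(2-x/R)_+\big)\quad\text{for }x>0,$$
and $G(x)=2\int_0^x\varphi$. The function $G$ is $C^1$, non-decreasing, and constant on $[2R,+\infty)$. For $x\geq0$ we have $0\leq\varphi(x)\leq\min(x,1)$ and $x\varphi(x)\leq1$. For bounded $g\in\cD(\cE)$ put
$$J(g)=M_G(g)-\tau\,\cE(g).$$

\emph{Step 1. $J$ has a maximizer.} Adding a constant to $g$ does not change $J$, so we may take $m_g=0$. An upper half $S$ of $g$ is then an upper half of $T_{2R}g$. If the truncation modifies $g(X_S)$ or $g(Y_S)$, their difference is at least $2R$ both before and after truncation. Hence $M_G(T_{2R}g)=M_G(g)$ and $J(T_{2R}g)\geq J(g)$.

There is thus a maximizing sequence bounded by $2R$. Its energies are bounded because $G$ is bounded. By (F2) and Lemma \ref{lemhalf}, a bounded maximizer $g=g_R$ exists. We normalize it by $m_g=0$, choose an upper half $S$, and put
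$$\xi=g(X_S)-g(Y_S)\geq0,\qquad p_R=\E[\xi\varphi(\xi)],\qquad q_R=\E\min(\xi^2,1).$$

\emph{Step 2. The criterion controls $p_R$.} Let $v\in\cD(\cE)$ be bounded. The differentiable function
$$\varepsilon\mapsto M_G(g+\varepsilon v,S)-\tau\,\cE(g+\varepsilon v)$$
is at most $J(g)$, with equality at $\varepsilon=0$. Therefore
\begin{equation}\label{eqEL}
\tau\,\cE(g,v)=\E\big[\varphi(\xi)\,(v(X_S)-v(Y_S))\big]=\mu(hv),
\end{equation}
where
$$h(x)=2\,\E\,\varphi\big(g(x)-g(Y_S)\big)\ \text{ on }S,\qquad h(y)=-2\,\E\,\varphi\big(g(X_S)-g(y)\big)\ \text{ on }S^c .$$
We have $|h|\leq2$, and bounded functions are dense in $\cD(\cE)$. So $g\in\cD(A)$ and $-\tau Ag=h$.

For $x\in S$ we have $0\leq g(x)\leq g(x)-g(Y_S)$, whence $0\leq g(x)h(x)\leq2$. The same bounds hold on $S^c$ by symmetry. Using also \eqref{eqEL} with $v=g$ and Jensen's inequality, we obtain
$$\|gAg\|_\infty\leq\frac2\tau,\qquad\cE(g)=\frac{p_R}\tau,\qquad\mu((Ag)^2)\leq\frac4{\tau^2}\,\E[\varphi(\xi)^2]\leq\frac{4p_R}{\tau^2}.$$
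The definition of $\kappa(t)$ now gives
\begin{equation}\label{eqp}
(1-4t/\tau)\,p_R\leq2\,\kappa(t).
\end{equation}

\emph{Step 3. Maximality gives a weak Poincar\'e inequality.} Let $f\in\cD(\cE)$ with $\Osc(f)\leq1$. From $J(g+f)+J(g-f)\leq2J(g)$ and the parallelogram identity,
\begin{equation}\label{eqpar}
M_G(g+f)+M_G(g-f)-2M_G(g)\leq2\tau\,\cE(f).
\end{equation}
Write $G=G_1+G_2$ with $G_1(x)=\min(x_+^2,1)$. Then $G_2$ vanishes on $(-\infty,1]$, and $0\leq G_2'(x)\leq2/x$ for $x>1$. By Lemma \ref{lemhalf} we may treat $G_1$ and $G_2$ separately, with different sets.

For $G_1$ we use an upper half $U$ of $f$. Put $\zeta=f(X_U)-f(Y_U)\in[0,1]$ and $d=g(X_U)-g(Y_U)$. Testing $g+f$ with $U$ and $g-f$ with $U^c$, we get
$$M_{G_1}(g+f)+M_{G_1}(g-f)\geq\E\big[G_1(\zeta+d)+G_1(\zeta-d)\big]\geq\E\,G_1(\zeta)=\E\,\zeta^2 ,$$
because one of $\pm d$ is non-negative. Now $\zeta$ is the sum of the non-negative variables $f(X_U)-m_f$ and $m_f-f(Y_U)$, so that $\E\,\zeta^2\geq2\mu((f-m_f)^2)\geq2\Var_\mu(f)$. Since $M_{G_1}(g)=q_R$,
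\begin{equation}\label{eqG1}
M_{G_1}(g+f)+M_{G_1}(g-f)-2M_{G_1}(g)\geq2\Var_\mu(f)-2q_R .
\end{equation}

For $G_2$ we use $S$. If $|z|\leq1$, then
$$G_2(x+z)+G_2(x-z)-2G_2(x)\geq-2\ln2\;\mathbf 1_{x>1}.$$
Indeed, for $x\leq1$ this holds because $G_2\geq0=G_2(x)$. For $x>1$ the left hand side is at least
$$G_2(x-1)-G_2(x)\geq-2\ln\frac x{\max(1,x-1)}\geq-2\ln2 .$$
Taking $x=\xi$ and $z=f(X_S)-f(Y_S)$, and using $\PP(\xi>1)\leq q_R$, we get
\begin{equation}\label{eqG2}
M_{G_2}(g+f)+M_{G_2}(g-f)-2M_{G_2}(g)\geq-2\ln2\;q_R .
\end{equation}
Inserting \eqref{eqG1} and \eqref{eqG2} in \eqref{eqpar} and taking the supremum over $f$ yields
\begin{equation}\label{eqq}
w(\tau)\leq(1+\ln2)\,q_R .
\end{equation}

\emph{Step 4. Removing the cut-off.} Since $x\varphi(x)=\min(x^2,1)$ on $[0,R]$,
$$q_R\leq p_R+\PP(\xi>R)\leq p_R+2\,\mu(|g_R|>R/2).$$
The functions $u_R=T_1(2g_R/R)$ are bounded by $1$ and have median $0$. As $p_R\leq1$, they satisfy $\cE(u_R)\leq4/(\tau R^2)$. By (F2) and (F1), along any sequence $R\to+\infty$ a subsequence converges in $\mathbb L^2(\mu)$ to a constant. This constant is $0$ because the medians vanish. Hence $\mu(|g_R|>R/2)\leq\mu(u_R^2)\to0$. It remains to combine \eqref{eqp} and \eqref{eqq} and to let $R\to+\infty$.
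\end{proof}

\subsection{Removing the dilation.}

For $f\in\cD(\cE)$, let $\pi_f$ be the spectral measure of $f-\mu(f)$ for $-A$. By (F1) it is carried by $(0,+\infty)$, and $Q_t(f)=\int(1-t\lambda)\,\pi_f(d\lambda)$. For another use of spectral measures in the study of (WPI), see \cite{BAE}.

\begin{lemma}\label{lemres}
Let $a,t>0$ and $f\in\cD(\cE)$. Put $g=(\mathrm{Id}-atA)^{-1}f$ and $u=g+tAg=(1+\frac1a)g-\frac1af$. Then
$$Q_t(f)=(1+a)^2\,t\,Q_t^*(g)+Q_{a^2t}(u).$$
\end{lemma}

\begin{proof}
From $(1+ax)^2=(1+a)^2x+(1-a^2x)(1-x)$ we deduce
$$1-x=(1+a)^2\,\frac{x(1-x)}{(1+ax)^2}+(1-a^2x)\,\frac{(1-x)^2}{(1+ax)^2}.$$
Take $x=t\lambda$ and integrate against $\pi_f$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmmain}]
The lower bound follows from Proposition \ref{propdirect}. For the upper bound, take $\Osc(f)\leq1$ in Lemma \ref{lemres}. The operator $(\mathrm{Id}-atA)^{-1}$ is Markov, so $\inf f\leq g\leq\sup f$. Consequently
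$$|g-m_g|\leq1,\qquad|Ag|=\frac{|g-f|}{at}\leq\frac1{at},\qquad\Osc(u)\leq1+\frac2a .$$
It follows that
$$w(t)\leq\frac{(1+a)^2}a\,\kappa(t)+\Big(1+\frac2a\Big)^2w(a^2t).$$
Choose $a=5$ and apply Proposition \ref{propconv} with $\tau=25t$. We get
$$w(t)\leq\Big(\frac{36}5+\frac{14}3(1+\ln2)\Big)\kappa(t)\leq16\,\kappa(t).\qedhere$$
\end{proof}

\section{The case of the oscillation.}\label{secosc}

\subsection{Comparison of the profiles.}

In view of section \ref{secsuper} we allow a more general defect. Let $N:\mathbb L^2(\mu)\to[0,+\infty]$ be a seminorm such that
\begin{equation}\label{eqN}
N(P_rf)\leq N(f)\quad\text{and}\quad N((\mathrm{Id}-rA)^{-1}f)\leq N(f)\qquad\text{for all }r>0 .
\end{equation}
Examples are $\Osc$ and $N_p(f)=\inf_{c\in\R}\|f-c\|_{\mathbb L^p(\mu)}$ for $p\geq1$. Define $w_N$ and $\gamma_N$ as the suprema of $Q_t$ on $\cD(\cE)$ and of $Q_t^*$ on $\cD(A)$, under the constraint $N\leq1$.

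\begin{proposition}\label{propN}
Under \eqref{eqN}, for all $t>0$,
\begin{equation}\label{eqN1}
w_N(2t)\leq4\int_t^{+\infty}\gamma_N(r)\,dr
\end{equation}
and
\begin{equation}\label{eqN2}
t\,\gamma_N(t)\leq w_N(t)\leq6\,t\,\gamma_N(t)+24\int_t^{+\infty}\gamma_N(r)\,dr .
\end{equation}
\end{proposition}

\begin{proof}
For $g\in\cD(A)$ we have $Q_t(g)-t\,Q_t^*(g)=\Var_\mu(g+tAg)\geq0$. This gives the lower bound in \eqref{eqN2}.

For \eqref{eqN1} we integrate the criterion along the semi-group, as in \cite{Led} and \cite{CG}, but we let its parameter grow linearly with time. For $\lambda>0$,
$$\int_0^{+\infty}\big(\lambda-(t+r)\lambda^2\big)e^{-2r\lambda}\,dr=\frac14\,(1-2t\lambda).$$
For $f\in\cD(\cE)$, Fubini's theorem applies and gives
$$Q_{2t}(f)=4\int_0^{+\infty}Q^*_{t+r}(P_rf)\,dr .$$
Together with \eqref{eqN}, this proves \eqref{eqN1}.

Finally take $N(f)\leq1$ and $a=\sqrt2$ in Lemma \ref{lemres}. Then $N(g)\leq1$ and $N(u)\leq1+\sqrt2$, so that
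$$w_N(t)\leq(1+\sqrt2)^2\big(t\,\gamma_N(t)+w_N(2t)\big).$$
Since $(1+\sqrt2)^2<6$, the upper bound in \eqref{eqN2} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmosc}]
Take $N=\Osc$. Then \eqref{eqN2} is \eqref{eqosc}. If (WI$\Gamma_2$Osc) holds with rate $\beta$, then $\gamma(r)$ is at most the length of the interval $\{s\,;\ \beta(s)>r\}$. Hence $\int_t^{+\infty}\gamma\leq\int_0^{+\infty}(\beta(s)-t)_+\,ds$. For $t\geq\beta(1)$ only $s\leq1$ contributes, and \eqref{eqN1} gives \eqref{eqosc2}.
\end{proof}

\subsection{Optimality: an exponential measure with wells.}

In this subsection $c_i$ and $C_i$ are positive universal constants.

Fix a non zero smooth function $\chi:\R\to[0,1]$ supported in $(\frac12,1)$, non-decreasing on $[\frac12,\frac34]$ and non-increasing on $[\frac34,1]$. Given numbers $1\leq b_0\leq b_1\leq\cdots$ with $\sum_jb_je^{-j}<+\infty$, define
$$b(x)=1+\sum_{j\geq0}(b_j-1)\,\chi(x-j),\qquad\rho(x)=e^{-\sqrt{1+x^2}}\,b(|x|),$$
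and $\mu(dx)=Z^{-1}\rho(x)\,dx$ with $Z=\int_\R\rho$. The density is smooth, positive and even. On $\R^+$ put $\sigma(x)=e^x/b(x)$, so that $\sigma\leq1/\rho\leq e\,\sigma$. Since $b\geq b_j\,\chi(\cdot-j)$, and $b\leq b_j$ on $[j,j+1]$, we have for all integers $k\geq0$
\begin{equation}\label{eqmass}
\int_{k+1/2}^{+\infty}\rho\geq c_1\sum_{j\geq k}b_je^{-j},\qquad Z\leq C_1\sum_{j\geq0}b_je^{-j}.
\end{equation}
In particular $Z\geq c_1$. The next lemma says that the criterion does not see the total mass of the wells located beyond $k$.

\begin{lemma}\label{lemwell}
There is a universal $C_0\geq1$ such that, for all integers $k\geq0$ and all bounded $g\in\cD(A)$,
$$\cE(g)\leq C_0\Big(b_k\,\mu((Ag)^2)+e^{-k}\,\Osc^2(g)\Big).$$
\end{lemma}

\begin{proof}
Assume $\Osc(g)\leq1$. The function $F=\rho g'$ satisfies $F'=\rho Ag$ in the sense of distributions. So $F$ is locally absolutely continuous, $g$ is $C^1$, and
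$$Z\,\cE(g)=\int_\R\frac{F^2}\rho,\qquad Z\,\mu((Ag)^2)=\int_\R\frac{F'^2}\rho .$$
By the mean value theorem there is $x_j\in[j,j+\frac12]$ with $|g'(x_j)|\leq2$. As $b(x_j)=1$, we have $|F(x_j)|\leq2e^{-x_j}$.

On $[0,x_k]$ we use the classical proof of Hardy's inequality. Integrating by parts,
$$\int_0^{x_k}e^xF^2\leq e^{x_k}F(x_k)^2+\frac12\int_0^{x_k}e^xF^2+2\int_0^{x_k}e^xF'^2 .$$
Since $1\leq b\leq b_k$ on this interval,
\begin{equation}\label{eqfast}
\int_0^{x_k}\sigma F^2\leq8e^{-k}+4b_k\int_0^{x_k}\sigma F'^2 .
\end{equation}

Now let $j\geq k$ and $x\in[x_j,x_{j+1}]$. Put $z=x_j$ if $x\leq j+\frac34$, and $z=x_{j+1}$ otherwise. Then $|x-z|\leq1$. For $y$ between $x$ and $z$ we have $b(y)\leq b(x)$, hence $\sigma(x)\leq e\,\sigma(y)$. Also $\sigma(x)\leq e^{j+2}$ and $F(z)^2\leq4e^{-2j}$. By the Cauchy--Schwarz inequality,
$$\sigma(x)F(x)^2\leq2\sigma(x)F(z)^2+2\sigma(x)\Big|\int_z^xF'^2\Big|\leq8e^{2-j}+2e\int_{x_j}^{x_{j+1}}\sigma F'^2 .$$
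Integrate over $[x_j,x_{j+1}]$, whose length is at most $3/2$. Summing over $j\geq k$ and adding \eqref{eqfast}, we get
$$\int_0^{+\infty}\sigma F^2\leq C_2\Big(e^{-k}+b_k\int_0^{+\infty}\sigma F'^2\Big).$$
The negative half line is treated by reflection. We conclude with $\sigma\leq1/\rho\leq e\sigma$ and $Z\geq c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
Put $s_j=C_0^2e^{1-j}$ and $b_j=\beta(s_j)$. For any non-increasing $\psi\geq0$, comparing sums with integrals gives
\begin{equation}\label{eqsum}
c_3\int_0^1\psi\leq\sum_{j\geq0}\psi(s_j)\,e^{-j}\leq C_3\int_0^1\psi .
\end{equation}

(1) Since $I<+\infty$, the measure $\mu$ above is well defined, and $Z\leq C_1C_3I$. Let $\nu$ be its image under $x\mapsto x/\sqrt{C_0}$. This dilation multiplies $\cE(g)$ by $C_0$ and $\mu((Ag)^2)$ by $C_0^2$. So Lemma \ref{lemwell} reads, with $A_\nu$ the generator of $\nu$,
$$\nu(g'^2)\leq\beta(s_k)\,\nu((A_\nu g)^2)+s_{k+1}\,\Osc^2(g)\qquad(k\geq0).$$
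This implies (WI$\Gamma_2$Osc) with rate $\beta$ for $s_{k+1}<s\leq s_k$. For $s>s_0$ it holds because $1/(16s)\leq1\leq\beta(s)$. Thus $\nu\in\mathcal M(\beta)$.

Let $f_k$ be the odd function equal to $\min((x-k)_+,\frac12)$ on $\R^+$. Then $\Osc(f_k)=1$ and $Z\,\cE(f_k)\leq e^{-k}$, since $b=1$ on $[k,k+\frac12]$. With \eqref{eqmass} and $C=2C_0/c_1$ we obtain
$$w_\nu(t)\geq\Var_\mu(f_k)-C_0\,t\,\cE(f_k)\geq\frac{c_1}{2Z}\sum_{j\geq k}(b_j-Ct)\,e^{-j}.$$
Choose for $k$ the first index such that $b_k>Ct$. The last sum is then $\sum_{j\geq0}(b_j-Ct)_+e^{-j}$. If there is no such index, the latter sum vanishes and we simply use $w_\nu\geq0$. It remains to apply \eqref{eqsum} to $\psi=(\beta-Ct)_+$.

(2) For $L\geq1$, apply the construction of (1) to the rate $\min(\beta,L)$. We get $\nu_L\in\mathcal M(\beta)$, with a normalizing constant $Z_L$. Since $I=+\infty$, \eqref{eqmass} and \eqref{eqsum} show that $Z_L\to+\infty$ as $L\to+\infty$. We have $\rho\leq1$ on $[-\frac12,\frac12]$ and $f_0^2=\frac14$ outside this interval. Therefore
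$$w_{\nu_L}(t)\geq\frac14\Big(1-\frac1{Z_L}\Big)-\frac{C_0t}{Z_L}\longrightarrow\frac14 .\qedhere$$
\end{proof}

\section{The super $\Gamma_2$ condition.}\label{secsuper}

Let $1\leq p<2$ and let $\beta\geq0$ be non-increasing. Section 6 of \cite{CG} compares the following inequalities, required for all $s>0$:
\begin{align*}
\textbf{($p$-SPI)}\qquad&\mu(f^2)\leq s\,\mu(|\nabla f|^2)+\beta(s)\,\mu(|f|^p)^{2/p},&&f\in\cD(\cE),\\
\textbf{($p$SI-$\Gamma_2$)}\qquad&\mu(|\nabla g|^2)\leq s\,\mu((Ag)^2)+\beta(s)\,\mu(|g|^p)^{2/p},&&g\in\cD(A).
\end{align*}
Assuming that the Poincar\'e constant $C_P(\mu)$ is finite, it is shown there that the second one implies the first one for $p>1$, with a constant which blows up as $p\to1$. The case $p=1$ is Wang's original super Poincar\'e inequality \cite{Wang}. Proposition \ref{propN} covers it, with constants independent of $p$.

\begin{corollary}
Let $1\leq p<2$.
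\begin{enumerate}
\item ($p$-SPI) with $\beta$ implies ($p$SI-$\Gamma_2$) with $s\mapsto\beta(s)/s$.
\item If $C_P(\mu)<+\infty$, then ($p$SI-$\Gamma_2$) with $\beta$ implies ($p$-SPI) with $s\mapsto1+24\,C_P(\mu)\,\beta(s)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $N=N_p$, and note that $N_p(f)^2\leq\mu(|f|^p)^{2/p}$.

(1) Applying ($p$-SPI) to $f-c$ for all constants $c$ gives $w_N\leq\beta$. Hence $\gamma_N(s)\leq\beta(s)/s$ by \eqref{eqN2}.

(2) In the same way $\gamma_N\leq\beta$. For $s\geq C_P(\mu)$ we have $w_N(s)=0$, hence $\gamma_N(s)=0$. For $s<C_P(\mu)$, \eqref{eqN2} thus yields
$$w_N(s)\leq6\,s\,\beta(s)+24\int_s^{C_P(\mu)}\beta(r)\,dr\leq24\,C_P(\mu)\,\beta(s).$$
We conclude with $\mu(f^2)\leq\Var_\mu(f)+\mu(|f|^p)^{2/p}$.
\end{proof}

\end{document}
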